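\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Var}{Var}

\title{Coded Sub-ResNets: A $\sqrt{\log}$ Depth Law for Exact\\ Layer-Wise Decomposition of Generic tanh ResNets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Layer-wise decomposition, as in \texttt{ResIST}, deals the blocks of a ResNet at random to $S\ge2$ workers and asks each sub-ResNet to solve the task alone.
We determine how deep the sub-ResNets must be to represent a target ResNet of depth $D$ and width $m$ exactly.
We assume that a block has as many parameters as one target layer, that the residual stream has dimension at most $m^2/16$, and that at most $Dm^2/2$ parameters are shared by all workers.
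Replicating the target layers requires depth $\Omega(D\log D)$ and never makes all sub-ResNets correct.
We show that coding the weights across depth gives failure probability $\delta\in[0,\frac12]$ at depth $O(D\rho)$, where $\rho=\min\{\sqrt{\log(D/\delta)},D\}$, provided that $m\ge128\rho$.
Our main result is the matching lower bound $\Omega(D\rho)$.
It holds for almost every tanh or logistic target, for arbitrary encodings of the weights, and for blocks made of any number of arithmetic operations, square roots, comparisons and exponentials.
For the same targets and operations, we also show that a pipeline uses an asymptotically optimal number of rounds for exact evaluation, as the width and the number of layers per worker grow.
\end{abstract}

\section{Introduction}

\textbf{Background.}
Trained ResNets often keep working when some of their blocks are removed \citep{veit,stochdepth}.
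\texttt{ResIST} \citep{resist} builds a distributed training method on this observation.
The $H$ blocks of a global model are randomly divided among $S$ workers, and each worker fits its own sub-ResNet of depth $k=H/S$ to the labels.
Workers never exchange activations.

The method breaks down when the sub-ResNets are too shallow, and \citet{resist} impose a minimum depth found by experiment.
Their convergence analysis concerns finitely many samples and very wide layers, so it does not say what depth a task requires.
Suppose that the task is given by a network of depth $D$.
Depth $k=D$ would suffice if each worker received exactly the right blocks.
Under a random partition, however, one set of weights must serve nearly all $\binom Hk$ sub-ResNets at once.
How much depth does this cost?

The coupon collector problem suggests a factor $\log D$, since each layer should be repeated until a worker is likely to receive a copy of every one.
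A logarithm is also the classical price of reliability for noisy Boolean circuits \citep{vonneumann,gacsgal}.

\textbf{This paper.}
For exact representation of generic tanh networks, we show that the cost is $\sqrt{\log D}$.
The statements below are for blocks of the size of one target layer, under the limits on the residual stream and the shared parameters given in Section~\ref{sec:model}.
\begin{itemize}
\item We compile any target into a global model whose random sub-ResNets are exact with probability $1-\delta$ at depth $O(D\sqrt{\log(D/\delta)})$.
At depth $O(D^2)$, \emph{every} sub-ResNet is exact, however large $S$ is.
The reassembled model is exact too.
The construction respects the limit on the stream once the width exceeds a constant times the depth overhead.
\item We prove that both rates are optimal up to absolute constants for almost every tanh or logistic target.
The blocks may be arbitrary circuits of elementary operations, and their parameters may depend on the target in any way.
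\item We determine the dependence on block size. Blocks that are $c$ times larger, with $c\le\log D$, reduce the first rate by a factor $\sqrt c$ and the second by a factor $c$.
\item We show that combining smaller models in a few rounds cannot recover such a target exactly.
If each worker can hold a $1/S$ fraction of its weights, elementary circuits need $(1-o(1))S$ rounds as the width and $D/S$ grow, whatever the encoding and the number of workers.
\end{itemize}
These are results on what can be represented. We make no claim that gradient descent finds the coded weights.

\section{Coded Sub-ResNets}

\subsection{Model Architecture}\label{sec:model}

\textbf{The target.}
Given $W=(W_1,\dots,W_D)$ with $W_t\in\R^{m\times m}$, let
\begin{equation}\label{eq:target}
x^{(0)}=x,\qquad z_t=W_tx^{(t-1)},\qquad x^{(t)}=x^{(t-1)}+\alpha\,\sigma(z_t),\qquad f_W(x)=a^\top x^{(D)}.
\end{equation}
Here $\sigma$ acts entrywise, $\alpha\neq0$, and no entry of $a\in\R^m$ is zero.
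This is the residual recursion analyzed by \citet{resist}, with an arbitrary branch scale.

\textbf{The global model.}
An \emph{elementary circuit} is a finite acyclic circuit with gates $+,-,\times,\div,\sqrt{\cdot},\exp$ and the step function $\mathbf 1[\,\cdot>0]$.
Gates read inputs, real parameters, rational constants and earlier gates.
A circuit is defined at an input when all its gates are.
Such circuits express dense and convolutional layers, ReLU, tanh, SiLU, layer normalization and softmax attention.

A global model has an encoder $\R^m\to\R^M$, then $H$ residual blocks
\[
y\longmapsto y+F_h(y;\theta_h,\theta_0),\qquad h\in[H]=\{1,\dots,H\},
\]
and then a decoder $\R^M\to\R$. All of these are elementary circuits.
The parameters $\theta_h$ belong to block $h$.
The shared parameters $\theta_0$ are available to the encoder, the decoder and every block.
For an integer $c\ge1$, the model is \emph{$c$-admissible} if
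\begin{equation}\label{eq:adm}
\dim\theta_h\le cm^2\quad(h\in[H]),\qquad \dim\theta_0\le Dm^2/2,\qquad M\le m^2/16 .
\end{equation}
The second condition prevents the shared part from containing the whole target.
The third says that the residual stream is smaller than a weight matrix; in \eqref{eq:target} its dimension is only $m$.
The number of gates and the internal depth of a block are unrestricted.

\subsection{Sub-ResNet Construction}

For $A\subseteq[H]$, the sub-ResNet $f_A$ runs the encoder, the blocks in $A$ in their original order, and the decoder.
We take $H=Sk$ with an integer $S\ge2$.
Dealing a random permutation of the blocks to $S$ workers gives each of them a uniformly random $k$-subset $A$.
Probabilities over $A$ refer to this distribution.
The \emph{reassembled model} uses all $H$ blocks, with every $F_h$ multiplied by a common factor $\beta>0$.
\texttt{ResIST} uses $\beta=1/S$.

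\subsection{Coding Across Depth}\label{sec:code}

Fix an integer $u\ge1$ and put $w=cu$ and $n=\lceil D/w\rceil$.
Split the target layers into consecutive groups $T_1,\dots,T_n$ of size at most $w$.
Split $[H]$ into consecutive segments $I_1,\dots,I_n$ of length at least $\lfloor H/n\rfloor$.
Let $C_g(\nu)$ be the matrix-valued Lagrange polynomial with $C_g(t)=W_t$ for $t\in T_g$. Its degree is less than $w$.

Block $h\in I_g$ stores the $c$ matrices $C_g(\nu)$ at the integer nodes $c(h-1)<\nu\le ch$.
The stream carries a counter $t$, a vector $v\in\R^m$, and a buffer with room for $w$ pairs in $\R\times\R^m$.
The encoder sets $t=1$ and $v=x$ and empties the buffer.
The decoder returns $a^\top v$.
The branch $F_h$ is the change made to the stream by Algorithm~\ref{alg}.

\begin{algorithm}[h]
\caption{Coded block $h\in I_g$}\label{alg}
\begin{algorithmic}
\IF{$t\in T_g$}
\STATE Append $(\nu,\,C_g(\nu)v)$ to the buffer for each of the $c$ nodes of block $h$.
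\IF{the buffer holds $w$ pairs}
\STATE Interpolate the pairs and evaluate at $\nu=t$, obtaining $z=W_tv$.
\STATE Set $v\leftarrow v+\alpha\sigma(z)$ and $t\leftarrow t+1$, and empty the buffer.
\ENDIF
\ENDIF
\end{algorithmic}
\end{algorithm}

No weight matrix is ever decoded. Any $u$ surviving blocks of a segment execute whichever layer of its group is due next.
A group therefore needs $cu^2$ survivors, and it does not matter which ones they are.
With a constant factor of slack, the chance of having too few is $e^{-\Omega(cu^2)}$, while the depth overhead is only $O(u)$.

\subsection{Baseline Choice}

The natural baseline is replication, in which each block stores one of the matrices $W_t$ and a sub-ResNet needs a copy of each.
Table~\ref{tab} compares it with coding. The replication entries are proved in Appendix~\ref{app:rep}.

\begin{table}[h]
\centering
\caption{Required sub-ResNet depth for $c=1$, under the hypotheses of Theorems~\ref{thm:up} and~\ref{thm:low} and for $m\ge128\rho$.}\label{tab}
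\begin{tabular}{lcc}
\toprule
& Half of the sub-ResNets exact & All sub-ResNets exact\\
\midrule
Replication & $\Omega(D\log D)$ & impossible\\
Best admissible model & $\Theta(D\sqrt{\log D})$ & $\Theta(D^2)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Supplemental Techniques}\label{sec:supp}

\textbf{Compensating for the scale.}
We add a gain register, initially $0$, and reserve block $1$ as a probe.
Its branch adds $1$ to this register and does nothing else.
Every later block divides its branch by the register whenever the register is nonzero.
In a sub-ResNet the register equals $0$ or $1$ and has no effect.
In the reassembled model it equals $\beta$ and cancels the scaling.

\textbf{Using only standard units.}
For bounded inputs and $\beta\in\{1,1/S\}$, the control logic can be built from ReLU units.
The counter, the gain, and the list of buffered nodes take finitely many values that do not depend on $x$ or $W$, so they can be represented by indicator bits.
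Given these bits, buffering and interpolation are linear maps.
For a bit $b$ and $|y|\le\Lambda$, we have
$by=\mathrm{ReLU}(y-\Lambda(1-b))-\mathrm{ReLU}(-y-\Lambda(1-b))$.
Each branch then becomes a constant-depth network of ReLU and $\sigma$ units.
Besides its $c$ matrices it has $O(m)$ weights, with a constant depending on $H$ and $w$.

\section{Theoretical Results}

In the first two theorems, $D\ge3$, the block size is an integer $1\le c\le\log D$, and $0\le\delta\le\frac12$.
Logarithms are natural. Define
\[
L=\log(D/\delta),\qquad \rho=\min\Big\{\sqrt{L/c},\ D/c\Big\},
\]
with $L=\infty$ when $\delta=0$. Note that $\rho\ge1$.

\begin{thm}[Sufficient depth]\label{thm:up}
Let $\sigma$ be any activation available to the blocks, and let $k\ge32D\rho$.
There is an architecture of depth $H=Sk$ with $M\le8c\rho m$, with $\theta_0=(\alpha,a)$, and with at most $cm^2$ parameters per block, depending linearly on $W$, such that for every $W$,
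\[
\Pr_A\big[f_A=f_W\text{ on }\R^m\big]\ge1-\delta .
\]
The reassembled model equals $f_W$ for every $\beta>0$.
\end{thm}

\begin{thm}[Necessary depth]\label{thm:low}
There is an absolute constant $D_0$ with the following property.
Let $D\ge D_0$ and $m\ge16$, and let $\sigma$ be tanh or the logistic function.
For Lebesgue-almost every $W$, every $c$-admissible model of depth $H=Sk$ with
\[
\Pr_A\big[f_A=f_W\text{ on some set of positive measure}\big]\ge1-\delta
\]
satisfies $k\ge10^{-6}D\rho$.
\end{thm}

For these activations and $m\ge128c\rho$, the model of Theorem~\ref{thm:up} is $c$-admissible.
The least possible depth is then
\[
k=\Theta\left(D\cdot\min\left\{\sqrt{\frac{\log(D/\delta)}{c}},\ \frac Dc\right\}\right),
\]
uniformly in $S$, $m$, $c$ and $\delta$.

The case $\delta=0$ has a direct meaning for training.
Let $x$ have a density, and consider the average of the losses that the workers minimize, $\E_A\E_x(f_A(x)-f_W(x))^2$.
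Under the same hypotheses, the least depth at which an admissible model can make this loss zero is $\Theta(D^2/c)$.
Below that depth, fix an admissible architecture whose outputs are continuous in its parameters, and restrict these to a compact set.
By Fatou's lemma the infimum of the loss is attained, so it is positive, whatever optimizer is used.

One might instead let the workers hold pieces that are individually wrong and combine their results.
An \emph{$R$-round protocol with memory $P$} has any finite number of workers.
In each round, each worker evaluates an elementary circuit on at most $P$ real numbers.
Each of these numbers is a coordinate of $x$, a parameter depending arbitrarily on $W$, or a value computed by any worker in an earlier round.

\begin{thm}[Necessary rounds]\label{thm:rounds}
Let $m\ge2$, and let $\sigma$ be tanh or the logistic function.
For almost every $W$, any $R$-round protocol with memory $P$ that computes $f_W$ exactly on a set of positive measure has
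\[
R\ \ge\ \frac{D}{4+P/(m^2-m)} .
\]
\end{thm}

When $S$ divides $D$, a pipeline \citep{gpipe} uses $S$ rounds with $P=Dm^2/S+O(m)$.
At that memory the lower bound is $(1-o(1))S$ as $m$ and $D/S$ tend to infinity.

The difficulty in both lower bounds is that the model outputs a single number and need not imitate the layers of the target.
We show that it must nevertheless pass through all the exponentials $e^{z_{t,i}}$, in a suitable algebraic sense, and in the order of the layers.
Moreover, whatever it reads between completing layer $t-2$ and completing layer $t$ determines $W_t$ up to $m$ degrees of freedom.
This turns the correctness of a sub-ResNet into a covering condition on $A$, whose probability we can bound.
Complete proofs are in Appendix~\ref{app}.

\section{Related Work}

Random block removal was introduced as a regularizer by \citet{stochdepth}, analyzed in that role by \citet{hayou}, and applied to distributed training by \citet{resist}.
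\citet{chizat} and \citet{maass} compare deep ResNets, with and without dropout, to their limiting dynamics. There, individual blocks have vanishing influence.
\emph{We place no smallness condition on the blocks, and we ask what any choice of weights can achieve.}

The study of reliable computation begins with \citet{vonneumann}.
A skipped block resembles the short-circuit faults studied by \citet{short}.
Erasure codes for matrix products are standard in coded computing \citep{lee}, and our matrices $C_g(\nu)$ are the Lagrange encoding of \citet{lagrange}.
\emph{In our setting the coded matrices belong to successive layers, so the input to one is unknown until the previous one has been applied.}

The closest work is that of \citet{ggs}, following \citet{gz}, on codes that a small-memory decoder can read in one pass.
They show that nearly quadratic length is necessary and sufficient to write out a message under adversarial corruption.
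Two of our combinatorial ideas have counterparts there: decoding one symbol per pass over a codeword, and an adversary that follows a randomly shifted diagonal.
Their lower bound requires the decoder to output the whole message in order.
\emph{Ours holds for a single output, so the order has to be proved, and it also gives the tight rate under random removal, where the square root appears.}
Our model is over the reals, and we do not settle their conjecture on single-output Boolean decoders.

\citet{chung} prove round lower bounds for memory-limited machines in the random oracle model.
They show that queries must be made in order and that the queries reveal the contents of memory.
\emph{We follow this plan for a concrete neural network, with the theorem of \citet{ax} in place of the oracle.}
\citet{colin} give black-box lower bounds for pipeline-parallel optimization.
\citet{fefferman} shows that a generic tanh network is determined by the function it computes, among tanh networks. We need to compare it with arbitrary elementary circuits.

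\section{Conclusion}

For admissible models with layer-sized blocks, exact layer-wise decomposition of a sufficiently wide generic tanh ResNet multiplies its depth by $\Theta(\sqrt{\log D})$ if half of the sub-ResNets must be correct, and by $\Theta(D)$ if all must be.
Neither factor depends on the number of workers, and replication attains neither.

The lower bounds give no quantitative approximation error. Such a bound would need further restrictions, since our circuits may contain arbitrarily many rational constants.
They also do not cover ReLU targets, or streams as large as a weight matrix, which can occur in convolutional networks.
We have not optimized the numerical conditioning of the code.
Whether training with random partitions discovers any such code is open.

\appendix
\section{Proofs}\label{app}

\subsection{Proof Sketch}
Section~\ref{app:up} verifies the construction.
Section~\ref{app:tools} states the two tools used for the lower bounds, a rank function that counts real degrees of freedom and Ax's theorem.
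Section~\ref{app:order} shows that every elementary circuit for $f_W$ proceeds layer by layer.
Section~\ref{app:cover} derives a covering condition for correct sub-ResNets, and Section~\ref{app:low} bounds its probability by two moment estimates.
The last two sections treat protocols and replication.

\subsection{Proof of Theorem~\ref{thm:up}}\label{app:up}
Use the construction of Section~\ref{sec:code} with the probe of Section~\ref{sec:supp}, and take $u=\lceil\rho\rceil\le2\rho$.
Then $w\le2c\rho\le2D$, so $n=\lceil D/w\rceil\le2D/w$. Also $k\ge16Du$.

The stream holds $v$, the buffer, its fill level, the counter and the gain.
Hence $M=m+w(m+1)+3\le8c\rho m$.
Conditional instructions are implemented by multiplying by outputs of step gates.
A denominator that would vanish in an unused branch is replaced by $1$.
The resulting circuits do not depend on $W$.

Algorithm~\ref{alg} maintains the following invariant: $v=x^{(t-1)}$, and if $t\in T_g$, the buffer holds values of $\nu\mapsto C_g(\nu)v$ at distinct nodes.
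This polynomial has degree less than $w$, so $w$ values determine its value $W_tv$ at $\nu=t$.
Each layer therefore consumes exactly $u$ surviving blocks of its segment.
Allowing one block for the probe, the counter reaches $D+1$, and $f_A=f_W$ everywhere, whenever
\begin{equation}\label{eq:count}
|A\cap I_g|\ge u|T_g|+1\qquad\text{for all }g\in[n].
\end{equation}

If $\rho=D/c$, then $n=1$, and \eqref{eq:count} holds for every $k$-subset.
Otherwise $\rho=\sqrt{L/c}$ and $wu=cu^2\ge L$.
The variable $|A\cap I_g|$ is hypergeometric, with mean at least $\lfloor H/n\rfloor/S\ge\lfloor k/n\rfloor\ge8wu$.
Chernoff bounds remain valid without replacement \citep[Theorem~4]{hoeffding}, so
\[
\Pr\big[|A\cap I_g|<4wu\big]\le e^{-wu}\le\delta/D .
\]
Since $4wu\ge u|T_g|+1$ and $n\le D$, condition \eqref{eq:count} holds with probability at least $1-\delta$.
In particular it holds for some $A$, and hence for $[H]$.
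The probe cancels the factor $\beta$, so the reassembled model is exact. \qed

\subsection{Two Tools}\label{app:tools}

\textbf{Rank.}
The structure $\R_{\exp}=(\R,+,\cdot,<,\exp)$ is o-minimal \citep{wilkie}.
A number is \emph{definable from} a tuple $v$ if it is the unique solution of a first-order formula of $\R_{\exp}$ with parameters in $v$.
Every number computed from $v$ by an elementary circuit is of this kind.
Definable closure in an o-minimal structure has the exchange property \citep{ps}.
It therefore gives a matroid rank $\rk(u\mid v)$ on finite real tuples, with the following properties.
\begin{itemize}
\item $0\le\rk(u\mid v)\le\dim u$, and $\rk(u\mid v)=0$ exactly when all entries of $u$ are definable from $v$.
\item $\rk(u\mid v,v')\le\rk(u\mid v)$.
\item $\rk(u,u'\mid v)=\rk(u\mid v)+\rk(u'\mid v,u)$.
\end{itemize}
Consequently,
\begin{equation}\label{eq:drop}
\rk(u\mid v)\le\rk(u\mid v,v')+\dim v' .
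\end{equation}
By cell decomposition, a set definable with parameters either contains a ball or has measure zero \citep{vdd}.

Call $W$ \emph{generic} if $\rk(W)=Dm^2$.
If $W$ is not generic, one of its entries is definable from the others.
Then $W$ lies on the graph of one of countably many definable partial functions, and each such graph has measure zero.
So almost every $W$ is generic.
The entries of a generic $W$ are linearly independent over $\Q$.

\textbf{Ax's theorem} \citep[Theorem~3]{ax}.
We use the following case.
Let $b_1,\dots,b_N$ be real-analytic functions on a ball in $\R^m$ that are $\Q$-linearly independent modulo constants. Then
\[
\operatorname{trdeg}_\R\R(b_1,\dots,b_N,e^{b_1},\dots,e^{b_N})\ \ge\ N+\operatorname{rank}(\partial b_j/\partial x_i),
\]
where the rank is taken over the fraction field of the analytic functions on the ball.

\subsection{Every Circuit Proceeds Layer by Layer}\label{app:order}

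From now on $W$ is generic and $\sigma$ is tanh or logistic.
We use two properties of $\sigma$.
First, $\sigma'$ has no real zero.
Second, for every $r\ge0$, the derivative $\sigma^{(r)}(z)$ is a nonconstant rational function of $e^z$.

Fix an elementary circuit, with any real parameters, whose output equals $f_W$ on a set of positive measure.
The set of agreement is definable, so it contains a ball.
Go through the gates in order, shrinking the ball so that the argument of each step or square-root gate is either identically zero or nowhere zero.
We obtain a ball $U$ on which all gates are analytic, all step gates are constant, and no denominator vanishes.
Fix a point $x^*\in U$.

We regard analytic functions on $U$, modulo additive constants, as a vector space over $\Q$.
Let $Z_t$ be the span of the $z_{s,i}$ with $s\le t$ and $i\in[m]$, and let $Z_0=\{0\}$.
A set $\G$ of gates is \emph{closed} if it contains every gate read by one of its members.
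Let $V(\G)$ be the span of the arguments of its $\exp$ gates.

\begin{lem}[Order and extraction]\label{lem:order}
For closed sets of gates, the following statements hold.
\begin{enumerate}
\item[(i)] If $\G$ contains the output gate, then $Z_D\subseteq V(\G)$.
\item[(ii)] If $V(\G)$ meets $Z_t\setminus Z_{t-1}$, then $Z_{t-1}\subseteq V(\G)$.
\item[(iii)] If $t\ge2$ and $Z_t\subseteq V(\G_1)+\dots+V(\G_r)$, then $Z_{t-2}\subseteq V(\G_j)$ for some $j$.
\item[(iv)] Let $t\ge2$ and $\G\subseteq\G'$. Suppose that $V(\G)$ does not meet $Z_{t-1}\setminus Z_{t-2}$ and that $Z_t\subseteq V(\G')$.
Let $\xi$ list the values at $x^*$ of the inputs, parameters and gates of $\G$ that are read by $\G'\setminus\G$.
Then $\rk(W_t\mid\xi)\le m$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1: a transcendence basis.}
Let $V$ be the span of the coordinates $x_i$, of all $z_{t,i}$, and of the arguments of all $\exp$ gates.
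Let $b_1,\dots,b_N$ represent any basis of $V$.
Let $\mathbb F$ be the field generated over $\R$ by $x$, the gates, the $z_{t,i}$, the $e^{z_{t,i}}$ and the $e^{b_j}$.
It contains the $b_j$.

If $v$ represents an element of $V$, then a positive integer power of $e^v$ is a constant times a Laurent monomial in the $e^{b_j}$.
Thus all $\exp$ gates and all $e^{z_{t,i}}$ are algebraic over $\mathbb F_0=\R(x,e^{b_1},\dots,e^{b_N})$.
Every other gate is constant or algebraic over what it reads, and $z_t$ is a rational function of $x$ and the $e^{z_{s,i}}$ with $s<t$.
Hence $\mathbb F$ is algebraic over $\mathbb F_0$.

The Jacobian of $(b_j)$ has rank $m$, because $V$ contains the coordinates.
Ax's theorem gives $\operatorname{trdeg}_\R\mathbb F\ge N+m$.
So $x_1,\dots,x_m,e^{b_1},\dots,e^{b_N}$ are algebraically independent over $\R$.
The basis was arbitrary, so the exponentials of any linearly independent family in $V$ are algebraically independent.

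\emph{Step 2: derivations.}
For a $\Q$-linear map $\lambda:V\to\Q$, define an $\R$-linear derivation of $\mathbb F_0$ by
\[
\partial_\lambda x_i=0,\qquad \partial_\lambda e^{b_j}=\lambda(b_j)\,e^{b_j}.
\]
It extends uniquely to the algebraic extension $\mathbb F$.
These derivations commute, since a commutator is a derivation that vanishes on $\mathbb F_0$.
By the monomial relation in Step 1,
\begin{equation}\label{eq:exp}
\partial_\lambda e^v=\lambda(v)\,e^v
\end{equation}
whenever $v$ is the argument of an $\exp$ gate or one of the $z_{t,i}$.
Arithmetic gates obey the usual differentiation rules.
A square-root gate is identically zero or satisfies $\partial_\lambda\sqrt g=\partial_\lambda g/(2\sqrt g)$, and step gates are constant.
Induction along the circuit now gives, for closed $\G$:
\begin{equation}\label{eq:kill}
\text{if $\lambda$ vanishes on $V(\G)$, then $\partial_\lambda$ annihilates all gates of $\G$ and all of $V(\G)$.}
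\end{equation}

\emph{Step 3: levels.}
Say that $v$ has \emph{level} $t$ if
\[
v=\ell(x)+\sum_{s<t}\sum_{i=1}^m\gamma_{s,i}\,\sigma(z_{s,i})
\]
with $\ell$ affine and all $\gamma_{s,i}$ nonzero real numbers.
By \eqref{eq:target}, $f_W$ has level $D+1$, with $\gamma_s=\alpha a$.
Any combination $v=\sum_{j\le t}q_j^\top z_j$ with $q_j\in\Q^m$ and $q_t\ne0$ has level $t$.
Indeed, its coefficients are $\gamma_s=\alpha\sum_{s<j\le t}W_j^\top q_j$, and each coordinate of this vector is $\alpha$ times a nontrivial rational combination of entries of $W$.

For $v$ of level $t$ and $r\ge1$, equation \eqref{eq:exp} gives
\begin{equation}\label{eq:level}
\partial_{\lambda_1}\cdots\partial_{\lambda_r}v=\sum_{s<t}\sum_{i=1}^m\gamma_{s,i}\,\lambda_1(z_{s,i})\cdots\lambda_r(z_{s,i})\,\sigma^{(r)}(z_{s,i}).
\end{equation}

We show by induction on $t$ that the $z_{s,i}$ with $s\le t$ are linearly independent in $V$.
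For $t=1$, the function $q^\top W_1x$ is nonconstant for every nonzero $q\in\Q^m$.
Assume the claim for $t-1\ge1$.
By Step 1, the $e^{z_{s,i}}$ with $s<t$ are algebraically independent.
The $\sigma'(z_{s,i})$ are nonconstant rational functions of these separate variables, so they are linearly independent over $\R$.
Choose $\lambda$ with $\lambda(z_{t-1,1})=1$.
By \eqref{eq:level}, $\partial_\lambda v\ne0$ for every combination $v$ with $q_t\ne0$, so $v$ is nonconstant.
This proves the claim.

It follows in the same way that, for each $r\ge1$, the $Dm$ functions $\sigma^{(r)}(z_{s,i})$ are linearly independent over $\R$.
Thus \eqref{eq:level} vanishes only if each of its terms does.

\emph{Step 4: parts (i)--(iii).}
Let $\lambda$ vanish on $V(\G)$.
In case (i), \eqref{eq:kill} gives $\partial_\lambda f_W=0$, so $\lambda$ vanishes on $Z_D$ by Step 3.
In case (ii), $\partial_\lambda$ annihilates a function of level $t$, so $\lambda$ vanishes on $Z_{t-1}$.
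Since this holds for every such $\lambda$, both inclusions follow.

For (iii), suppose that $z_{t-1,1}$ lies in none of the $V(\G_j)$.
Choose $\lambda_j$ vanishing on $V(\G_j)$ with $\lambda_j(z_{t-1,1})=1$.
Up to a constant, $z_{t,1}$ is a sum of elements of the $V(\G_j)$.
By \eqref{eq:kill} and commutativity, $\partial_{\lambda_1}\cdots\partial_{\lambda_r}z_{t,1}=0$.
This contradicts \eqref{eq:level}, whose term with index $(t-1,1)$ is nonzero.
So some $V(\G_j)$ contains $z_{t-1,1}$, and (ii) applies.

\emph{Step 5: part (iv).}
By hypothesis, $z_{t-1,1},\dots,z_{t-1,m}$ are linearly independent modulo $V(\G)+Z_{t-2}$.
Choose $\lambda_i$ vanishing on that subspace with $\lambda_i(z_{t-1,j})=\mathbf 1[i=j]$.
Since $z_t=W_t\big(x+\alpha\sum_{s<t}\sigma(z_s)\big)$, we have
\begin{equation}\label{eq:column}
\partial_{\lambda_i}z_t=\alpha\,\sigma'(z_{t-1,i})\cdot(\text{column $i$ of }W_t).
\end{equation}

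The derivation $\partial_{\lambda_i}$ annihilates the inputs, the parameters and the gates of $\G$.
Apply the rules of Step 2 along $\G'\setminus\G$, noting that the factors $\lambda_i(v)$ in \eqref{eq:exp} are rational.
For each gate $g$ in this set, induction shows that $\partial_{\lambda_i}g$ is analytic on $U$, and that $g(x^*)$ and $(\partial_{\lambda_i}g)(x^*)$ are definable from $\xi$.

Each coordinate of $z_t$ is a constant plus a rational combination of arguments of $\exp$ gates of $\G'$.
Hence the value of \eqref{eq:column} at $x^*$ is definable from $\xi$.
So $W_t$ is definable from $\xi$ and the $m$ nonzero numbers $\alpha\sigma'(z_{t-1,i}(x^*))$.
Inequality \eqref{eq:drop} finishes the proof.
\end{proof}

\subsection{A Covering Condition}\label{app:cover}

Fix a $c$-admissible model, with $m\ge16$ and $D\ge12$.
Call $A$ \emph{correct} if $f_A=f_W$ on a set of positive measure.
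For $B\subseteq[H]$, write $\theta_B=(\theta_h)_{h\in B}$.

\begin{lem}[Windows]\label{lem:window}
For every correct $A$ there are integers $0=\tau_0\le\tau_1\le\dots\le\tau_D\le H+1$ such that
\[
\rk\big(W_t\mid\theta_0,\theta_{A\cap[\tau_{t-2},\tau_t]}\big)\le m^2/8\qquad(2\le t\le D).
\]
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:order} to the circuit $f_A$.
Regard the encoder as stage $0$, block $h\in A$ as stage $h$, and the decoder as stage $H+1$.
Let $\G_h$ consist of the gates in stages at most $h$, with $\G_{-1}=\emptyset$.
Let $\tau_t$ be the least $h\ge0$ with $Z_t\subseteq V(\G_h)$. It exists by (i).

Take $\G=\G_{\tau_{t-2}-1}$ and $\G'=\G_{\tau_t}$.
For $t\ge3$ we have $Z_{t-2}\not\subseteq V(\G)$, so by (ii), $V(\G)$ does not meet $Z_{t-1}\setminus Z_{t-2}$.
For $t=2$ the same holds because $\G$ is empty.
Thus (iv) applies.

From outside, the gates of $\G'\setminus\G$ read only $\theta_0$, $\theta_{A\cap[\tau_{t-2},\tau_t]}$, and either $x$ or the stream entering stage $\tau_{t-2}$.
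By \eqref{eq:drop} and \eqref{eq:adm}, the rank in the statement is at most $m+\max\{m,M\}\le m^2/8$.
\end{proof}

Put $J=\lfloor D/12\rfloor$.
Split $[H]$ into consecutive, possibly empty, intervals $\Gamma_1,\dots,\Gamma_J$ of length at most $H/J+1$.

\begin{lem}[Covering]\label{lem:cover}
There is a map $K$ from subsets of $[H]$ to subsets of $[2J]$ such that:
\begin{enumerate}
\item[(a)] $K$ is increasing under inclusion, and $|K(B)|\le8c|B|$;
\item[(b)] if $A$ is correct, then $K(A)=[2J]$, and for every $d\in[J]$ there is $j\in[J]$ with $d+j\in K(A\cap\Gamma_j)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $r_t=\rk(W_t\mid\theta_0,W_1,\dots,W_{t-1})\le m^2$.
By the chain rule and \eqref{eq:drop}, $\sum_tr_t=\rk(W\mid\theta_0)\ge Dm^2/2$.
Hence at least $D/3\ge4J$ layers have $r_t\ge m^2/4$.
For $i\in[2J]$, let $t_i$ be the $(2i)$-th such layer, and put $t_0=0$.
Then $t_i\ge t_{i-1}+2$. Define
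\[
K(B)=\big\{i\in[2J]:\ \rk(W_{t_i}\mid\theta_0,\theta_B)\le m^2/8\big\}.
\]
This map is increasing.
Let $r'_t=\rk(W_t\mid\theta_0,\theta_B,W_1,\dots,W_{t-1})\le r_t$.
Every $i\in K(B)$ has $r_{t_i}-r'_{t_i}\ge m^2/8$, whereas
\[
\sum_t(r_t-r'_t)=\rk(W\mid\theta_0)-\rk(W\mid\theta_0,\theta_B)\le cm^2|B| .
\]
This proves (a).

Let $A$ be correct.
Lemma~\ref{lem:window} gives $i\in K(A\cap[\tau_{t_{i-1}},\tau_{t_i}])$ for every $i\in[2J]$, so $K(A)=[2J]$.
For $0\le i\le2J$, let $g(i)$ be the index of the interval $\Gamma_j$ containing the point of $[H]$ nearest to $\tau_{t_i}$.
The function $g$ is nondecreasing.
The quantity $i-g(i)$ is negative at $i=0$, is at least $J$ at $i=2J$, and increases by at most one at each step.

Given $d\in[J]$, take the first $i$ with $i-g(i)\ge d$.
Then $i-g(i)=d$ and $g(i-1)=g(i)$; call this common value $j$.
It follows that $A\cap[\tau_{t_{i-1}},\tau_{t_i}]\subseteq\Gamma_j$, and so $d+j=i\in K(A\cap\Gamma_j)$.
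\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}\label{app:low}

Define
\[
Y(B)=\#\big\{d\in[J]:\ d+j\notin K(B\cap\Gamma_j)\text{ for all }j\in[J]\big\}.
\]
By Lemma~\ref{lem:cover}, $Y(B)=0$ whenever $B$ contains a correct set.

Let $B$ include each block independently with probability $p=3k/(2H)\le3/4$, and write $Y=Y(B)$.
By Chernoff's bound, $\Pr[|B|<k]\le e^{-k/12}$.
Conditionally on $|B|\ge k$, a uniform $k$-subset of $B$ is a uniform $k$-subset of $[H]$.
Therefore
\begin{equation}\label{eq:transfer}
\Pr[Y>0]\le\delta+e^{-k/12}.
\end{equation}
Set $\mu=k/J$ and $Q=48c\mu(1+\mu)$.

\begin{lem}[Moments]\label{lem:mom}
We have $\E Y\ge Je^{-Q}$ and $\Var Y\le4cQJ$.
\end{lem}

\begin{proof}
Let $N_j=|B\cap\Gamma_j|$.
Then $\sum_j\E N_j=3k/2$ and $\E N_j\le\frac32\mu+\frac34$.
Since $1-p\ge e^{-2p}$ for $p\le3/4$, we have $\Pr[N_j=0]\ge e^{-3(1+\mu)}$.

Let $\pi_{j,d}=\Pr[d+j\in K(B\cap\Gamma_j)]$.
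As $K(\emptyset)=\emptyset$, we have $\pi_{j,d}\le1-e^{-3(1+\mu)}$.
Convexity of $\pi\mapsto-\log(1-\pi)$ gives
\[
-\log(1-\pi_{j,d})\le\frac{3(1+\mu)}{1-e^{-3(1+\mu)}}\,\pi_{j,d}\le4(1+\mu)\,\pi_{j,d}.
\]
By Lemma~\ref{lem:cover}(a), $\sum_{j,d}\pi_{j,d}\le8c\sum_j\E N_j=12ck$.
The sets $B\cap\Gamma_j$ are independent, so Jensen's inequality yields
\[
\E Y=\sum_{d=1}^J\prod_{j=1}^J(1-\pi_{j,d})\ \ge\ J\exp\Big(-4(1+\mu)\frac{12ck}{J}\Big)=Je^{-Q}.
\]

The variable $Y_j=Y(B\setminus\Gamma_j)$ does not depend on $B\cap\Gamma_j$, and $|Y-Y_j|\le|K(B\cap\Gamma_j)|\le8cN_j$.
The Efron--Stein inequality \citep[Theorem~3.1]{blm} gives $\Var Y\le\sum_j\E(Y-Y_j)^2$.
Moreover, $\E N_j^2\le(1+\E N_j)\E N_j\le2(1+\mu)\E N_j$.
Hence $\Var Y\le192c^2(1+\mu)k=4cQJ$.
\end{proof}

Some $k$-subset is correct, so Lemma~\ref{lem:cover} gives $2J\le8ck$.
Since $c\le\log D$, we can choose $D_0$ so that $D\ge D_0$ implies
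\[
k\ge24\log2,\qquad L\ge3\log2,\qquad J\ge\max\{D/13,\ 2304c\},\qquad J>6D^{2/3}\log^2D .
\]
We claim that
\begin{equation}\label{eq:Q}
Q\ge\min\{L/6,\ k/24\}.
\end{equation}

\emph{Case $\delta\le1/D$.}
Here $\log(1/\delta)\ge L/2$.
Since $Y\le J$, Lemma~\ref{lem:mom} and \eqref{eq:transfer} give
\[
e^{-Q}\le\E Y/J\le\Pr[Y>0]\le2\max\{\delta,e^{-k/12}\}.
\]
Thus $Q\ge\min\{L/2,k/12\}-\log2$, which implies \eqref{eq:Q}.

\emph{Case $\delta>1/D$.}
Here $L\le2\log D$.
By \eqref{eq:transfer}, $\Pr[Y=0]\ge1-\frac12-\frac14$.
Chebyshev's inequality then gives
\[
\frac14\le\frac{\Var Y}{(\E Y)^2}\le\frac{4cQe^{2Q}}{J}.
\]
If $Q<\frac13\log D$, this forces $J\le6D^{2/3}\log^2D$, which is false.
So $Q\ge\frac13\log D\ge L/6$, and \eqref{eq:Q} holds again.

It remains to solve \eqref{eq:Q} for $\mu$.
Suppose that $Q\ge L/6$, so that $\mu(1+\mu)\ge L/(288c)$.
Then $\max\{\mu,\mu^2\}\ge L/(576c)$, and since $L\ge c$, we get $\mu\ge\sqrt{L/c}/576$.
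Suppose instead that $Q\ge k/24=\mu J/24$.
Then $1+\mu\ge J/(1152c)\ge2$, so $\mu\ge J/(2304c)$.
In both cases $\mu\ge\rho/(13\cdot2304)$, and
\[
k=J\mu\ \ge\ \frac{D\rho}{13^2\cdot2304}\ \ge\ 10^{-6}D\rho .
\]
This proves the theorem for every generic $W$. \qed

\subsection{Proof of Theorem~\ref{thm:rounds}}

View the protocol as one elementary circuit, and let $\G_r$ consist of the gates of rounds $1,\dots,r$.
Let $d_r$ be the largest $t$ with $Z_t\subseteq V(\G_r)$.
Then $d_0=0$, and $d_R=D$ by Lemma~\ref{lem:order}(i).
It suffices to show that $d_r-d_{r-1}\le4+P/(m^2-m)$ for each $r$.

Let $q=d_r-d_{r-1}-4$, and assume $q\ge1$.
Adding to $\G_{r-1}$ the gates of a single worker in round $r$ gives a closed set.
The space $V(\G_r)$ is the sum of the spaces of these closed sets.
By (iii), one of them, $\G'$, satisfies $Z_{d_r-2}\subseteq V(\G')$.
Let $\xi$ list the at most $P$ numbers that this worker reads in round $r$ at the input $x^*$.

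Consider the $q$ layers $t$ with $d_{r-1}+3\le t\le d_r-2$.
For each of them, $Z_{t-2}\not\subseteq V(\G_{r-1})$.
By (ii), $V(\G_{r-1})$ does not meet $Z_{t-1}\setminus Z_{t-2}$, so (iv) gives $\rk(W_t\mid\xi)\le m$.
These $q$ matrices have joint rank $qm^2$, because $W$ is generic.
By \eqref{eq:drop} and the chain rule, $qm^2\le qm+P$, as required. \qed

\subsection{Replication}\label{app:rep}

Suppose that each block stores one $W_t$, and that a sub-ResNet succeeds only if it contains a copy of every layer. Let $D\ge17$.
Some layer has at most $H/D\le H-k$ copies, so some $k$-subset misses it.
Thus the sub-ResNets cannot all succeed.

Now suppose that at least half of them succeed. Then $k\ge D$, so $e^{-k/12}\le1/4$.
As in \eqref{eq:transfer}, the independent sample $B$ contains a copy of every layer with probability at least $1/4$.
At least $D/2$ layers have at most $2H/D$ copies.
These layers are missed by $B$ independently, each with probability at least $e^{-4pH/D}=e^{-6k/D}$.
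Hence $\frac14\le\exp(-\frac D2e^{-6k/D})$, which gives $k\ge\frac D6\log\frac D3$. \qed

\end{document}
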